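# An interlaced M-estimator of spatial tail dependence: asymptotic normality under dependence in space and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based pairwise M-estimators of tail dependence are known to be asymptotically normal at rate $\sqrt k$, where $k\to\infty$ is the number of upper order statistics of an independent sample. We construct a version that is asymptotically normal at rate $\sqrt{kd}$ for a serially dependent field observed at $d$ locations of a growing grid. Every location has its own unknown margin, and the temporal dependence is not modelled. Ranks are computed within interlaced subsamples, and the resulting statistics are matched to their exact expectations under a Poisson process. A single order statistic per subsample suffices. The asymptotic covariance matrix and the optimal weight matrix are estimated without numerical integration. Without either of the two modifications, a bias arises that is in general negligible only if $d=o(k)$. The conditions are verified for space-time Brown–Resnick processes with additive noise.

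**Keywords:** Brown–Resnick process; incidental parameters; ranks; serial dependence; spatial statistics; stable tail dependence function

## 1 Introduction

Environmental extremes are recorded over time at many locations, and their spatial dependence is usually described by a few parameters. Enlarging the region should improve the estimates of these parameters, just as lengthening the record does. However, each new location brings an unknown marginal distribution, and extremes tend to cluster in time.

Ranks remove the need for marginal models. Building on Einmahl, Krajina and Segers (2012), Einmahl, Kiriliouk, Krajina and Segers (2016), henceforth EKKS, match integrals of bivariate empirical stable tail dependence functions to their parametric counterparts. Their Theorem 3.2 gives asymptotic normality at rate $\sqrt k$ for independent observations at a fixed number of locations. Related estimators are studied in Einmahl, Kiriliouk and Segers (2018) and Lalancette, Engelke and Volgushev (2021). Bücher, Choi, Effertz and Volgushev (2026) let the dimension grow and obtain simultaneous normal approximations for many M-estimators. Their observations are again independent, and each estimator is analysed on the scale $\sqrt k$.

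Rates that improve with the size of the region appear in Dombry and Eyi-Minko (2012), Davis, Klüppelberg and Steinkohl (2013) and Buhl and Klüppelberg (2019). The last two papers include temporal dependence. All three consider stationary fields, so that the margins are known or common to all locations.

Our aim is a limit theorem that allows unknown location-specific margins, serial dependence and a growing region at the same time. We obtain asymptotic normality at rate $\sqrt{km}$, where $m$ measures the extent of the region and is of order $d$ on a grid. For a fixed design and independent observations, the normal limit of EKKS is recovered. For space-time Brown–Resnick processes, it is enough that $k$ exceeds a power of $\log n$ and that $k^3d=o(n^2)$.

The obstacle is a bias of order $1/k$ caused by ranking. It does not average out over locations, as in the problem of Neyman and Scott (1948). We compute this bias for independent data and show that temporal clustering changes it, so that the spatial model alone cannot correct it. We therefore rank within subsamples of widely spaced times. This enlarges the bias but makes it a known function of the spatial model, which can be subtracted. All subsamples are used, and the asymptotic variance does not depend on their number as long as the number of order statistics in each one diverges.

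Several ingredients are borrowed. Splitting a dependent sequence into interlaced subsequences is a classical device; see Hoeffding (1963). Matching a statistic to its exact expectation is the idea of indirect inference, applied to panels by Gouriéroux, Phillips and Yu (2010). With one order statistic, our centring reduces to the extremal concurrence probability of Dombry, Ribatet and Stoev (2018). Chen, Li and Zhou (2022) pool a fixed number of exceedances per subsample in a univariate problem. For the normal approximation we adapt the argument of Bolthausen (1982).

Section 2 introduces the setting. Section 3 defines the estimator and states the main results. Section 4 treats max-stable models, and Section 5 examines what happens when either modification is omitted. All proofs are in Appendix A.

## 2 Background

### 2.1 Bivariate tail dependence

A bivariate stable tail dependence function $\ell$ corresponds to a measure $\Lambda$ on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ through
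$$\ell(x,y)=\Lambda\{(x',y'):x'\le x\text{ or }y'\le y\}.$$
This measure is homogeneous of order one and has Lebesgue margins on $(0,\infty)$. The tail copula is
$$R(x,y)=x+y-\ell(x,y)=\Lambda((0,x]\times(0,y]).$$
It is 1-Lipschitz in each variable and satisfies $0\le R(x,y)\le x\wedge y$. Put $\psi(\ell)=\int_{[0,1]^2}\ell(x,y)\,dx\,dy$.

### 2.2 Extremes in space and time

Let $\mathcal S\subset\mathbb R^2$ consist of $d$ locations. Let $X_i=(X_{iu})_{u\in\mathcal S}$, $i\in\mathbb Z$, be a strictly stationary sequence with continuous margins $F_u$, observed at $i=1,\dots,n$. Write $U_{iu}=1-F_u(X_{iu})$. Stationarity in space is not required.

Let $E$ be a set of $q$ pairs of locations, each of length at most a constant $h_0$. For $e\in E$, let $u_e$ be its first location and $C_e$ the distribution function of $U_{ie}=(U_{iu})_{u\in e}$. The locations, the pairs and the law of the field may depend on $n$. Define
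$$m=\frac{q}{\max_{x\in\mathbb R^2}\#\{e\in E:\|u_e-x\|\le1\}}\ \ge 1 .$$
In a bounded region $m$ is bounded. For neighbouring pairs on a unit grid, $m\asymp d$.

For finite sets $A,B\subset\mathbb Z\times\mathcal S$, define the tail mixing coefficient
$$\beta(A,B)=\sup_{0<z\le1}\frac1z\,\big\|\mathcal L(U_A\wedge z,U_B\wedge z)-\mathcal L(U_A\wedge z)\otimes\mathcal L(U_B\wedge z)\big\| .$$
Minima are taken coordinatewise, and the norm of a signed measure is its total absolute mass. We call $U\wedge z$ the data censored at $z$. The vector $U_A\wedge z$ is constant outside an event of probability at most $|A|z$. Hence, even for overlapping sets,
$$\beta(A,B)\le4|A|.\tag{2.1}$$

## 3 M-estimator

### 3.1 Estimation

Choose positive integers $L$ and $\kappa$. After discarding fewer than $L$ observations, assume that $n=NL$. For $j=1,\dots,L$, the $j$th subsample consists of the times $j,j+L,\dots,j+(N-1)L$. We use $\kappa$ upper order statistics in each subsample and put
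$$k=\kappa L,\qquad t=k/n=\kappa/N.$$

For a bivariate sample, let $r_i,r_i'$ be the coordinatewise ranks, with rank one for the most extreme value and ties broken by time order. Define
$$T=\sum_i s(r_i)s(r_i'),\qquad s(j)=\Big(1-\frac{j-1/2}{\kappa}\Big)_+ .\tag{3.1}$$
The empirical stable tail dependence function used by EKKS is $\kappa^{-1}\sum_i\mathbf 1\{r_i-\frac12<\kappa x\text{ or }r_i'-\frac12<\kappa y\}$. Since $\sum_js(j)=\kappa/2$, its integral over $[0,1]^2$ is $1-T/\kappa$. Let $T_{e,j}$ be the statistic (3.1) for pair $e$ and subsample $j$.

Let $\Pi$ be a Poisson process with intensity $\Lambda$. Define $T(\Pi)$ by ranking each coordinate in increasing order and giving score zero to infinite coordinates. We replace $\psi$ by
$$\psi_\kappa(\ell)=1-\mathbb E\,T(\Pi)/\kappa .$$
By the Mecke formula, with $R=R(x,y)$,
$$\mathbb E\,T(\Pi)=\int_{(0,\infty)^2}e^{-\ell(x,y)}\sum_{i,j,l\ge0}s(1+i+j)\,s(1+i+l)\frac{R^i(x-R)^j(y-R)^l}{i!\,j!\,l!}\,\Lambda(dx,dy).\tag{3.2}$$
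The sum has finitely many non-zero terms.

Let $\ell_e(\cdot\,;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be the model for pair $e$. The true value $\theta_0$ is interior to $\Theta$, and $R_e$ denotes the true tail copula. Partition $E$ into a fixed number $Q\ge p$ of groups $E_l$, whose sizes $q_l$ satisfy $\liminf q_l/q>0$. On a grid one may group by lag. In a fixed design each pair may form its own group. For $l=1,\dots,Q$, set
$$\widehat I_l=\frac1{q_lL}\sum_{e\in E_l}\sum_{j=1}^L\Big(1-\frac{T_{e,j}}\kappa\Big),\qquad \Psi_{n,l}(\theta)=\frac1{q_l}\sum_{e\in E_l}\psi_\kappa(\ell_e(\cdot\,;\theta)).$$

Let $\widehat\Omega_n$ be a symmetric positive definite $Q\times Q$ matrix, possibly random, and write $\|x\|_{\widehat\Omega_n}^2=x^T\widehat\Omega_nx$. An *interlaced M-estimator* is any $\Theta$-valued statistic satisfying
$$\|\widehat I-\Psi_n(\widehat\theta_n)\|_{\widehat\Omega_n}\le\inf_{\theta\in\Theta}\|\widehat I-\Psi_n(\theta)\|_{\widehat\Omega_n}+o_{\mathbb P}((km)^{-1/2}).\tag{3.3}$$

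### 3.2 Asymptotic results and choice of the weight matrix

Throughout, $k/n\to0$, $km\to\infty$, and $\kappa$ is either fixed or tends to infinity.

**Theorem 3.1 (Consistency and rate).** *Assume the following, with constants independent of $n$.*

- **(C1)** *For every $\varepsilon>0$, $\liminf_n\inf_{\|\theta-\theta_0\|>\varepsilon}\|\Psi_n(\theta)-\Psi_n(\theta_0)\|>0$. There is a matrix $J$ of rank $p$ such that, whenever $\theta_n\to\theta_0$,*
$$\Psi_n(\theta_n)-\Psi_n(\theta_0)=J(\theta_n-\theta_0)+o\big(\|\theta_n-\theta_0\|+(km)^{-1/2}\big).$$
- **(C2)** *$\widehat\Omega_n$ converges in probability to a positive definite matrix $\Omega$.*
- **(C3)** *For some $\alpha,K>0$, $|C_e(x,y)-R_e(x,y)|\le K(x+y)^{1+\alpha}$ for all $e\in E$ and $x,y\in[0,1]$.*
- **(C4)** *There are $\nu>3$ and a non-increasing function $0\le\eta(h)\le K(1+h)^{-\nu}$ with the following property. If $r,h>0$, $|A|\le4$, and each point of $B$ is separated from each point of $A$ by at least $r$ in space or at least $h$ in time, then*
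$$\beta(A,B)\le K(1+r)^{-\nu}+\eta(h).$$
- **(C5)** *With $\eta_L^*=\sum_{i\ge1}\eta(iL/2)$, we have $\kappa(km)^{1+\varepsilon}\eta_L^*=O(1)$ for some $\varepsilon>0$.*

*Then*
$$\widehat\theta_n-\theta_0=O_{\mathbb P}\big((km)^{-1/2}+(k/n)^\alpha\big).$$

We write $S_n\simeq\mathcal N(0,M_n)$ if the bounded Lipschitz distance between the two laws tends to zero. If $M_n$ converges, this is ordinary convergence in distribution. Put $H=(J^T\Omega J)^{-1}J^T\Omega$ and
$$\varphi_e(x,y)=(1-x)_+(1-y)_+-\int_0^1\{R_e(1,z)-R_e(x\wedge1,z)\}\,dz-\int_0^1\{R_e(z,1)-R_e(z,y\wedge1)\}\,dz .$$

**Theorem 3.2 (Asymptotic normality).** *Assume (C1)–(C5) and*

- **(C6)** *$km\,(k/n)^{2\alpha}\to0$.*

*Then $\Gamma_n=km\operatorname{Cov}(\widehat I)$ is bounded, and*
$$\sqrt{km}\,(\widehat\theta_n-\theta_0)\simeq\mathcal N_p(0,M_n),\qquad M_n=H\Gamma_nH^T.$$
*If $\kappa\to\infty$, then $\Gamma_n$ differs by $o(1)$ from the covariance matrix of*
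$$\Big(\sqrt{m/k}\;q_l^{-1}\sum_{e\in E_l}\sum_{i=1}^n\varphi_e(U_{ie}/t)\Big)_{l=1}^Q,$$
*which, for given $k$, does not depend on $L$.*

The subsamples also provide a covariance estimator, similar to the subseries estimator of Carlstein (1986). Divide $\{1,\dots,L\}$ into $G$ intervals of equal length. Let $\widehat I^{(g)}$ be the version of $\widehat I$ that averages over the $g$th interval only, and put
$$\widehat\Gamma_n=\frac{km}{G^2}\sum_{g=1}^G(\widehat I^{(g)}-\widehat I)(\widehat I^{(g)}-\widehat I)^T .$$

**Corollary 3.3 (Optimal weight matrix).** *Assume (C1) and (C3)–(C6), with $G\to\infty$ and $L/G\to\infty$. Then $\widehat\Gamma_n-\Gamma_n\to0$ in probability.*

*Suppose also that the eigenvalues of $\Gamma_n$ are bounded away from zero, and take $\widehat\Omega_n=\widehat\Gamma_n^{-1}$. Then Theorem 3.2 holds with $M_n=(J^T\Gamma_n^{-1}J)^{-1}$, the smallest matrix attainable by a choice of weights, and*
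$$km\,(\widehat\theta_n-\theta_0)^TJ^T\widehat\Gamma_n^{-1}J(\widehat\theta_n-\theta_0)\xrightarrow{d}\chi_p^2 .$$
*Here $J$ may be replaced by any consistent estimator.*

As in EKKS, non-singularity of the covariance matrix is an assumption of this corollary. The next result helps to verify (C1). Define
$$\zeta(\ell)=\int_{(0,1]^2}\Big\{\frac{x+y}2-R(x,y)\Big\}\Lambda(dx,dy).$$
Since $R(x,y)\le x\wedge y$ and $R(x,x)=xR(1,1)$, we have $\zeta(\ell)>0$ whenever $0<R(1,1)<1$.

**Proposition 3.4 (The centring function).** *The following hold for all $\kappa\ge1$ and all $\ell,\ell'$, with universal constants.*

1. *$\psi_\kappa(\ell)=\psi(\ell)+\zeta(\ell)/\kappa+O(\kappa^{-5/4})$.*
2. *$(\psi_\kappa-\psi)(\ell')-(\psi_\kappa-\psi)(\ell)=O\big(\kappa^{-1/2}\sup_{[0,1]^2}|\ell'-\ell|\big)$.*
3. *If $\ell'\ge\ell$, then $\psi_\kappa(\ell')-\psi_\kappa(\ell)\ge\frac18\min_{[1/12,12]^2}(\ell'-\ell)$.*

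Let $\Psi_n^\infty$ be defined like $\Psi_n$, with $\psi$ in place of $\psi_\kappa$. When $\kappa\to\infty$, condition (C1) passes from $\Psi_n^\infty$ to $\Psi_n$ in two situations. By part 1, it does so if $km=o(\kappa^2)$. By parts 1 and 2, it does so if $\sup_e\sup_{[0,1]^2}|\ell_e(\cdot\,;\theta)-\ell_e(\cdot\,;\theta_0)|=O(\|\theta-\theta_0\|)$, uniformly in $n$.

For independent observations in a bounded region, (C4) and (C5) hold with $\eta=0$, by (2.1). For a fixed design and $L=1$, the assumptions of Theorem 3.2 of EKKS therefore imply ours. In general $\eta_L^*=O(L^{-\nu})$. With $\kappa$ fixed or slowly growing, (C5) thus permits $m=O(k^c)$ for any $c<\nu-1$.

## 4 Spatial models

Let $Z$ be a stationary max-stable field on $\mathbb Z\times\mathbb Z^2$ with unit Fréchet margins. Let $\chi(i,u)$ be the value of $R(1,1)$ for two points at displacement $(i,u)$. As in the simulations of EKKS, we allow additive noise:
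$$X_{iu}=Z_{iu}+\epsilon_{iu},\qquad u\in\mathcal S\subset\mathbb Z^2 .$$
The $\epsilon_{iu}\ge0$ are independent and identically distributed, are independent of $Z$, and have finite variance. They may be zero. An unknown strictly increasing transformation may then be applied at each location.

**Proposition 4.1.** *Condition (C3) holds with $\alpha=1$ and the tail copulas of $Z$. If $\chi(i,u)=O((|i|+\|u\|)^{-\nu-3})$ for some $\nu>3$, then (C4) holds with $\eta(h)$ a constant multiple of $\sum_{|i|\ge h}\sum_u\chi(i,u)$.*

Now let $Z$ be a Brown–Resnick process (Kabluchko, Schlather and de Haan, 2009) with semi-variogram $\gamma(i,u)$. Only its spatial part $\gamma(0,u)=\gamma_{\theta_0}(u)$ is modelled. Let $\mathcal S$ be a square grid, and let $E_l\neq\varnothing$ consist of all pairs at a fixed lag $h_l$. These pairs have stable tail dependence function
$$\ell_a(x,y)=x\Phi\Big(\frac a2+\frac1a\log\frac xy\Big)+y\Phi\Big(\frac a2+\frac1a\log\frac yx\Big),\qquad a=a_l(\theta)=\sqrt{2\gamma_\theta(h_l)},$$
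where $\Phi$ is the standard normal distribution function.

**Corollary 4.2.** *Suppose that $\gamma(i,u)\ge c(|i|+\|u\|)^\sigma$ for some $c,\sigma>0$. Suppose that $\theta\mapsto(a_l(\theta))_{l=1}^Q\in(0,\infty)^Q$ is a homeomorphism onto its image and has a derivative of rank $p$ at $\theta_0$. If*
$$L/(\log n)^{1/\sigma}\to\infty\qquad\text{and}\qquad k^3d=o(n^2),$$
*then (C1) and (C3)–(C6) hold, with $m\asymp d$. This is true for every fixed $\kappa\ge1$ and for $\kappa\to\infty$.*

For the anisotropic model $\gamma_\theta(u)=(u^T\mathcal Tu)^{\sigma'/2}$, the lags $(1,0),(2,0),(0,1),(1,1)$ determine $(\sigma',\mathcal T)$ by smooth explicit formulas, so the condition on $(a_l)$ holds. Let $d=O(n^c)$ with $c<2$. Taking $k$ slightly below the order $(n^2/d)^{1/3}$ gives asymptotic normality at a rate arbitrarily close to $(nd)^{1/3}$. The corresponding rate in EKKS is $n^{1/3}$.

## 5 Efficiency comparisons

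### 5.1 Omitting the Poisson centring

Let $\widetilde\theta_n$ satisfy (3.3) with $\Psi_n^\infty$ in place of $\Psi_n$. For $L=1$ this is the estimator of EKKS applied to grouped pairs. On a grid it includes their unweighted estimator, obtained by grouping by lag and taking $\widehat\Omega_n=\operatorname{diag}(q_l/q)$. Let $\bar\zeta_n$ be the vector of group averages of $\zeta(\ell_e(\cdot\,;\theta_0))$.

**Theorem 5.1.** *Let $\kappa\to\infty$. Assume (C2)–(C6), and (C1) for $\Psi_n^\infty$. Then*
$$\widetilde\theta_n-\theta_0=H(\widehat I-\mathbb E\widehat I)+H\bar\zeta_n/\kappa+o_{\mathbb P}\big((km)^{-1/2}+\kappa^{-1}\big).$$
*Hence $\sqrt{km}(\widetilde\theta_n-\theta_0)\simeq\mathcal N_p(0,M_n)$ if $km=o(\kappa^2)$. This condition is also necessary if $\liminf\|H\bar\zeta_n\|>0$.*

The last hypothesis holds, for example, in the Brown–Resnick model with $Q=p$. In that case, even for independent observations, the original estimator has a centred normal limit if and only if $d=o(k)$.

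### 5.2 Omitting the interlacing

Let $\xi_i$ be independent copies of a spatial max-stable field with unit Fréchet margins. The sequences $X_i=\xi_i$ and $X_i'=(\xi_{i-1}\vee\xi_i)/2$ have the same law at each time.

**Proposition 5.2.** *Let $L=1$, and let $k$ be even with $k\to\infty$ and $k^2=o(n)$. The statistics computed from the two sequences satisfy*
$$\mathbb E\widehat I'-\mathbb E\widehat I=\bar\zeta_n/k+o(1/k).$$

Suppose that $\bar\zeta_n$ stays away from zero. With ranks taken over the whole sample, no centring determined by the spatial law can then have bias $o((km)^{-1/2})$ for both sequences, unless $m=o(k)$.

## A Proofs

We work on the scale of $U$, so ranks are increasing. The symbol $\lesssim$ denotes an inequality up to a constant independent of $n$ and of the pairs involved.

### A.1 One pair with independent observations

Put $w(j)=s(j)-s(j+1)$. This equals $1/\kappa$ for $j<\kappa$, $1/(2\kappa)$ for $j=\kappa$, and zero otherwise. Take $N-1\ge\kappa$ points $(x_j,y_j)$ without ties, with ranks $r_j,r_j'$. Let $\tau=x_{(\kappa)}\vee y_{(\kappa)}$ and
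$$\mu_1=\sum_jw(r_j)\delta_{x_j},\qquad\mu_2=\sum_jw(r_j')\delta_{y_j},\qquad\mu=\mu_1\otimes\mu_2+\sum_jw(r_j)w(r_j')\delta_{(x_j,y_j)}.$$
If a point $(x,y)$ is added, its first score is $\mu_1((x,\infty))$, and the first score of point $j$ decreases by $w(r_j)\mathbf 1\{x<x_j\}$. The second coordinate behaves in the same way. Thus $T$ changes by
$$\Delta(x,y)=\mu((x,\infty)\times(y,\infty))-\sum_jw(r_j)s(r_j')\mathbf 1\{x<x_j\}-\sum_js(r_j)w(r_j')\mathbf 1\{y<y_j\}.\tag{A.1}$$
The measure $\mu$ has mass at most 2 and is supported on $[0,\tau]^2$. Moreover, $|\Delta|\le2$ and $\Delta(x,y)=\Delta(x\wedge\tau,y\wedge\tau)$. If the points are independent with uniform margins, then $x_{(\kappa)}$ and $y_{(\kappa)}$ are Beta$(\kappa,N-\kappa)$, so $\mathbb E\tau^c\lesssim t^c$ for each $c>0$.

Let $\mathbb E_C$ refer to $N$ independent points with copula $C$. Change their laws from $C$ to $C'$ one at a time. The last two terms of (A.1) involve only the margins of the changed point, so
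$$\mathbb E_CT-\mathbb E_{C'}T=\sum_{i=1}^N\mathbb E\int(C-C')\,d\mu^{(i)}.\tag{A.2}$$
Here $\mu^{(i)}$ is formed from independent points, $i-1$ with law $C'$ and $N-i$ with law $C$.

**Lemma A.1.** *For each $\ell$ there is a copula $C_\ell$, equal to $R$ on $[0,\frac12]^2$, such that $|\mathbb E_{C_\ell}T-\mathbb ET(\Pi)|\le\kappa e^{-N/8}$ for $N\ge4\kappa$. Under (C3),*
$$|1-\mathbb E_{C_e}T/\kappa-\psi_\kappa(\ell_e(\cdot\,;\theta_0))|\lesssim t^\alpha .$$

*Proof.* Put $c=1/\ell(1,1)\ge\frac12$. The restriction of $\Lambda$ to $\{x\wedge y\le c\}$ is a probability measure. Draw a point from it, and replace each coordinate exceeding $\frac12$ by an independent uniform variable on $(\frac12,1)$. The resulting law is $C_\ell$.

Order the points of $\Pi$ by $x\wedge y$, and rescale so that the $(N+1)$th value of $x\wedge y$ is $c$. By homogeneity, the first $N$ points, taken in random order, are an independent sample from the restricted measure. Apply the replacement to them. Their statistic equals $T(\Pi)$ if each coordinate has at least $\kappa$ values below $\frac12$. By Hoeffding's inequality, this fails with probability at most $2e^{-N/8}$. Since $0\le T\le\kappa/2$, the first claim follows.

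Under (C3), $|C_e-C_\ell|\lesssim(x+y)^{1+\alpha}$ for $\ell=\ell_e(\cdot\,;\theta_0)$. Hence (A.2) gives $|\mathbb E_{C_e}T-\mathbb E_{C_\ell}T|\lesssim Nt^{1+\alpha}=\kappa t^\alpha$. Finally, $e^{-N/8}\lesssim t^\alpha$. ∎

*Proof of Proposition 3.4.* **Part 1.** Let $N_x$ count the points of $\Pi$ with first coordinate at most $\kappa x$, and put $V_x=(N_x+\frac12)/\kappa-x$. Primes will denote the same quantities for the second coordinate. Then $\mathbb EV_x=1/(2\kappa)$ and $\operatorname{Cov}(V_x,V_y')=R(x,y)/\kappa$. By the Mecke formula and homogeneity,
$$\mathbb ET(\Pi)/\kappa=\int_{(0,\infty)^2}\mathbb E[(1-x-V_x)_+(1-y-V_y')_+]\,d\Lambda .$$
Write $(1-x-V_x)_+=\mathbf 1\{x<1\}(1-x-V_x)+D_x$, so that $0\le D_x\le(|V_x|-|1-x|)_+$. Since $\int_0^\infty\mathbb P(N_x=j)\,dx=1/\kappa$, we have $\int_0^\infty\mathbb E(1-x-V_x)_+dx=\frac12$. Therefore $\int_0^\infty\mathbb ED_x\,dx=1/(2\kappa)$.

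Both $D_x^2$ and $|1-x|D_x$ are at most $V_x^2\mathbf 1\{|V_x|>|1-x|\}$. The second and eighth moments of the Poisson law give
$$\int_0^\infty\mathbb E[D_x^2+|1-x|D_x]\,dx\lesssim\int_0^\infty\min\Big\{\frac{1+x}\kappa,\frac{(1+x)^4}{\kappa^4|1-x|^6}\Big\}dx\lesssim\kappa^{-3/2}.\tag{A.3}$$

Put $I_1=\int_0^1R(1,y)\,dy$, $I_2=\int_0^1R(x,1)\,dx$ and $\chi=R(1,1)$. The product of the two linear parts contributes
$$1-\psi(\ell)-\frac{I_1+I_2}{2\kappa}+\frac1\kappa\int_{(0,1]^2}R\,d\Lambda+O(\kappa^{-2}).$$
By Cauchy–Schwarz and (A.3), the terms $D_xV_y'\mathbf 1\{y<1\}$, $V_xD_y'\mathbf 1\{x<1\}$ and $D_xD_y'$ contribute $O(\kappa^{-5/4})$.

The term $(1-y)_+D_x$ contributes $\int g'(x)\mathbb ED_x\,dx$, where $g(x)=\int_0^1R(x,y)\,dy$. Homogeneity gives $g'(x)=\{2g(x)-R(x,1)\}/x$. As $0\le g'\le1$, it follows that $|g'(x)-g'(1)|\lesssim|x-1|$. By (A.3), this contribution is $(2I_1-\chi)/(2\kappa)+O(\kappa^{-3/2})$. The term $(1-x)_+D_y'$ is symmetric.

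The total coefficient of $1/\kappa$ is $\int_{(0,1]^2}R\,d\Lambda+(I_1+I_2)/2-\chi$. It equals $-\zeta(\ell)$, because $\int_{(0,1]^2}(x+y)\,d\Lambda=2\chi-I_1-I_2$.

**Part 2.** Fix $\kappa$, apply (A.2) to $C_\ell$ and $C_{\ell'}$, and let $N\to\infty$. The probability that $\tau>\frac12$ is exponentially small in $N$. With $D=\ell'-\ell$, Lemma A.1 gives
$$\psi_\kappa(\ell')-\psi_\kappa(\ell)=\lim_{N\to\infty}\frac1\kappa\sum_{i=1}^N\mathbb E\int D\,d\mu^{(i)}.\tag{A.4}$$
Consider one of these measures $\mu$, and let $N_1=\#\{j:x_j\le t\}$. Then
$$\Big\|\mu_1-\kappa^{-1}\sum_j\mathbf 1\{x_j\le t\}\delta_{x_j}\Big\|\le(|N_1-\kappa|+1)/\kappa.\tag{A.5}$$
The right side has $L^4$ norm $O(\kappa^{-1/2})$, and the same holds for $\mu_2$. Define
$$\mu^\circ=\kappa^{-2}\sum_{j\ne l}\mathbf 1\{x_j\le t,\,y_l\le t\}\delta_{(x_j,y_l)}.$$
The omitted diagonal terms, together with the last sum in the definition of $\mu$, have mass at most $N_1/\kappa^2+1/\kappa$. Hence $\mathbb E\|\mu-\mu^\circ\|^2\lesssim1/\kappa$.

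On the supports of both measures, $|D|\le(t\vee\tau)\sup_{[0,1]^2}|D|$. Thus
$$\mathbb E\Big|\int D\,d(\mu-\mu^\circ)\Big|\lesssim t\kappa^{-1/2}\sup_{[0,1]^2}|D|.$$
By independence and homogeneity, $\mathbb E\int D\,d\mu^\circ=(N-1)(N-2)\kappa^{-2}t^3\int_{[0,1]^2}D$. Substitution in (A.4) proves the claim.

**Part 3.** Let $j=\lceil\kappa/2\rceil$. Markov's inequality gives $\mathbb P(x_{(j)}<t/12)\le\frac16$ and $\mathbb P(x_{(\kappa)}>12t)\le\frac1{12}$, and likewise for the second coordinate. So with probability at least $\frac12$, $\mu([t/12,12t]^2)\ge s(j)^2\ge\frac14$. Now use (A.4) and homogeneity. ∎

**Lemma A.2.** *Assume (C3) and $\kappa\to\infty$. For independent points with copula $C_e$,*
$$\max_e\mathbb E\sup_{x,y}|\Delta(tx,ty)-\varphi_e(x,y)|^4\to0 .$$

*Proof.* Let $\Lambda_N=\kappa^{-1}\sum_j\delta_{(x_j/t,y_j/t)}$. By (C3) and Chebyshev's inequality, its marginal and joint distribution functions differ from $x$, $y$ and $R_e(x,y)$ by $o_{\mathbb P}(1)$, uniformly in $e$. Monotonicity and the Lipschitz property make this uniform on $[0,2]^2$. In particular, $\max_j|s(r_j')-(1-y_j/t)_+|=o_{\mathbb P}(1)$.

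By (A.5), the first term of (A.1) at $(tx,ty)$ is $(1-x)_+(1-y)_++o_{\mathbb P}(1)$, and the first sum is
$$\int_0^1\Lambda_N((x\wedge1,1]\times[0,z])\,dz+o_{\mathbb P}(1).$$
Both statements are uniform in $x,y$, and the second sum is symmetric. This gives convergence in probability. Since $|\Delta|,|\varphi_e|\le2$, the lemma follows. ∎

### A.2 Covariances

Say that a symmetric function $F$ of $N$ points has *increments* $(M_F,\tau_F)$ if, almost surely,
$$F(z_1,\dots,z_N)=F_0+F_1(z_N\wedge\tau_F),\qquad|F_1|\le M_F,$$
where $F_0$, the function $F_1$, $M_F$ and $\tau_F\le1$ are determined by $z_1,\dots,z_{N-1}$.

**Lemma A.3.** *Let $(V_i,W_i)$, $i\le N$, be independent, with the $V_i$ identically distributed and the $W_i$ identically distributed. Suppose that for all $i$ and $z\le1$, the law of $(V_i\wedge z,W_i\wedge z)$ is within $\beta z$ of the product of its two margins. If $F$ and $G$ have increments as above, then*
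$$|\operatorname{Cov}(F(V),G(W))|\le N\beta\,\|M_F\|_4\|M_G\|_4(\|\tau_F\|_2+\|\tau_G\|_2).$$

*Proof.* Replace the $W_i$ by independent copies, one at a time. Given the other points, step $i$ changes the expectation of $FG$ by its integral against $\mathcal L(V_i,W_i)-\mathcal L(V_i)\otimes\mathcal L(W_i)$. This signed measure has zero margins, so only $F_1G_1$ contributes. That product is a function of the data censored at $\tau_F\vee\tau_G$. The change is thus at most $\beta M_FM_G(\tau_F\vee\tau_G)$ in absolute value. Apply Hölder's inequality and sum over $i$. ∎

For $a=(e,j)$ and $b=(f,j')$, define the pseudo-metric
$$\rho(a,b)=\|u_e-u_f\|\vee\min\{|j-j'|,L-|j-j'|\}.$$
Let $T_a^{\rm lin}$ be the sum of $\varphi_e(U_{ie}/t)$ over the times in subsample $j$. Let $T_a^{[\lambda]}$ be the sum (3.1) restricted to points with both coordinates below $\lambda/N$. It is a function of the data censored at $\lambda/N$.

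**Lemma A.4.** *Assume (C3)–(C5). There is a sequence $\delta_n=o(1/(km))$ such that $|\mathbb ET_a-\mathbb E_{C_e}T|\lesssim\kappa\delta_n$ and*
$$|\operatorname{Cov}(F_a,F_b)|\lesssim\omega\,\kappa\,(1+\rho(a,b))^{-\nu}+\kappa^2\delta_n\tag{A.6}$$
*in each of the following cases:*

1. *$F_a=T_a$, with $\omega=1$;*
2. *$\kappa\to\infty$ and $F_a=T_a-T_a^{\rm lin}$, with $\omega=o(1)$;*
3. *$\kappa$ fixed and $F_a=T_a-T_a^{[\lambda]}$, with $\omega=\lambda^{-1/2}$.*

*Proof.* **Forming rows.** Arrange the observations of $a$ and $b$ in rows, assuming $j\le j'$. If $j'-j\le L/2$, join the observation of $e$ at time $j+iL$ to that of $f$ at time $j'+iL$. Otherwise join it to that of $f$ at time $j'+(i-1)L$, which leaves one half-row at each end. In either case, rows that are $i$ places apart are separated by at least $iL/2$ in time. By (C4) and (2.1), the two halves of a full row have mixing coefficient $O((1+\rho(a,b))^{-\nu})$.

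**Independent rows.** Let $\mathbb P^\circ$ be the law under which the rows keep their distributions and are independent. Merge the two half-rows, if present, into one row with independent halves. Lemma A.3 then applies. By (A.1), the increments in the first two cases are
$$(2,\tau)\qquad\text{and}\qquad\big(\sup|\Delta-\varphi_e(\cdot/t)|,\ \tau\vee t\big).$$
In the third case they are $(\kappa\mathbf 1\{\tau\ge\lambda/N\},\tau)$. Indeed, $T=T^{[\lambda]}$ if $\tau<\lambda/N$, and a new coordinate above $\tau$ has score zero and changes no other score. Lemma A.2 and Markov's inequality now give (A.6) under $\mathbb P^\circ$, without its last term.

**Comparison of $\mathbb P$ and $\mathbb P^\circ$.** Put $\bar\kappa=\kappa(km)^{\varepsilon/4}$ and $z=1\wedge(\bar\kappa/N)$. Detach the rows one at a time, using (C4) with $r\to\infty$. The two laws of the data censored at $z$ are then seen to be within $Nz\,\eta(L/2)\le\bar\kappa\eta_L^*$.

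Let $\mathcal G$ be the event that each of the four univariate samples has between $\kappa$ and $2\bar\kappa$ values below $z$. Binomial tail bounds give $\mathbb P^\circ(\mathcal G^c)\lesssim e^{-2c\bar\kappa}$ for some $c>0$. Let $W$ be $\kappa$ plus the total number of values below $t$, so that $|F_a|,|F_b|\lesssim W$. The variables $F_aF_b\mathbf 1_{\mathcal G}$ and $W^2\mathbf 1_{\mathcal G}$ are functions of the censored data and are $O(\bar\kappa^2)$. Their expectations under the two laws therefore differ by $O(\bar\kappa^3\eta_L^*)$.

Summing the covariances of indicators in different rows gives $|\mathbb EW^2-\mathbb E^\circ W^2|\lesssim\kappa\eta_L^*$. By Cauchy–Schwarz, $\mathbb E^\circ W^2\mathbf 1_{\mathcal G^c}\lesssim\kappa^2e^{-c\bar\kappa}$. Writing $W^2\mathbf 1_{\mathcal G^c}=W^2-W^2\mathbf 1_{\mathcal G}$, we obtain
$$\mathbb EW^2\mathbf 1_{\mathcal G^c}\lesssim\kappa^2\delta_n,\qquad\delta_n:=\bar\kappa^3\kappa^{-2}\eta_L^*+e^{-c\bar\kappa}.$$
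By (C5), $\delta_n=o(1/(km))$. It follows that $|\mathbb EF_aF_b-\mathbb E^\circ F_aF_b|\lesssim\kappa^2\delta_n$. The same argument with $F_b$ replaced by the constant $\kappa$ gives $|\mathbb EF_a-\mathbb E^\circ F_a|\lesssim\kappa\delta_n$. Since all these means are $O(\kappa)$, both claims follow. ∎

### A.3 Normal approximation

The next lemma adapts Bolthausen's (1982) argument to weighted sums of rare events.

**Lemma A.5.** *For each $n$, let $(Y_a)$ be centred, uniformly bounded variables indexed by a finite set with pseudo-metric $\rho$. Let $\pi\in(0,1]$, $v=V\pi\to\infty$ and $0\le V\delta\to0$. Suppose that the coefficients $c_a$ satisfy*
$$\sum_a|c_a|\lesssim V,\qquad\sum_{b:\rho(a,b)\le r}|c_b|\lesssim(1+r)^3 .$$
*Suppose also that*
$$|\operatorname{Cov}(Y,F)|\lesssim\pi\{(1+r)^{-\nu}+\delta\}\tag{A.7}$$
*whenever $Y$ is $Y_a$ or $Y_aY_{a'}$, and $F$ is a function, bounded by one, of variables at distance at least $r\ge0$ from the indices in $Y$. Then $S=v^{-1/2}\sum_ac_aY_a$ has bounded variance, and $S\simeq\mathcal N(0,\operatorname{Var}S)$.*

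*Proof.* Put $g(a,b)=(1+\rho(a,b))^{-\nu}+\delta$. Summing over dyadic shells gives
$$\sum_{b:\rho(a,b)\ge r}|c_b|\,g(a,b)\lesssim(1+r)^{3-\nu}+V\delta .\tag{A.8}$$
In particular, $\operatorname{Var}S$ is bounded. Since $\nu>3$, we can choose $r$ with $r^3=o(\sqrt v)$ and $\sqrt v=o(r^\nu)$. Set
$$S_a=v^{-1/2}\sum_{b:\rho(a,b)\le r}c_bY_b,\qquad W=v^{-1/2}\sum_ac_aY_aS_a .$$

By (A.8), $\mathbb EW-\operatorname{Var}S\to0$. By (A.7),
$$|\operatorname{Cov}(Y_aY_b,Y_{a'}Y_{b'})|\lesssim\pi\{g(a,a')+g(a,b')+g(b,a')+g(b,b')\},$$
whence $\operatorname{Var}W\lesssim r^6/v\to0$. Similarly, $\big|\mathbb E[|Y_a|Y_bY_{b'}]\big|\lesssim\pi\{g(b',a)+g(b',b)\}$, whence $\mathbb E[|Y_a|S_a^2]\lesssim\pi r^3/v$.

Use the expansion $e^{\mathrm iyS}=e^{\mathrm iy(S-S_a)}+\mathrm iyS_ae^{\mathrm iyS}+O(y^2S_a^2)$. Multiply it by $v^{-1/2}c_aY_a$, sum over $a$, and apply (A.7) to the first term. Locally uniformly in $y$,
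$$\mathbb E[Se^{\mathrm iyS}]=\mathrm iy\,\mathbb E[We^{\mathrm iyS}]+O\big(\sqrt v(r^{-\nu}+\delta)+r^3/\sqrt v\big).$$
The characteristic function $f_n$ of $S$ thus satisfies $f_n'(y)+y\operatorname{Var}(S)f_n(y)\to0$ locally uniformly. Integration gives $f_n(y)-e^{-y^2\operatorname{Var}(S)/2}\to0$. ∎

**Proposition A.6.** *Assume (C3)–(C5). Let $\mathcal J\subset\{1,\dots,L\}$ satisfy $v=\kappa m|\mathcal J|\to\infty$, and let $|c_a|\lesssim m/q$. Then*
$$S=v^{-1/2}\sum_{a\in E\times\mathcal J}c_a(T_a-\mathbb ET_a)$$
*has bounded variance, and $S\simeq\mathcal N(0,\operatorname{Var}S)$. If $\kappa\to\infty$, replacing $T_a$ by $T_a^{\rm lin}$ changes $S$ by $o(1)$ in $L^2$.*

*Proof.* By the definition of $m$, the sum of $|c_b|$ over a ball of radius $r$ is $O((1+r)^3)$. The total sum is $O(m|\mathcal J|)$. Hence, in the three cases of Lemma A.4,
$$\operatorname{Var}\Big(v^{-1/2}\sum_ac_aF_a\Big)\lesssim\omega+km\,\delta_n=\omega+o(1).\tag{A.9}$$
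This proves the first and last assertions.

Suppose that $\kappa\to\infty$. By (A.9), it suffices to treat the linear sum. Index its terms $\varphi_e(U_{ie}/t)-\mathbb E\varphi_e(U_{ie}/t)$ by $(e,i)$, with distance $\|u_e-u_f\|\vee|i-i'|$. They are bounded functions of the data censored at $t$. By (C4) and (2.1), Lemma A.5 applies with $V=mN|\mathcal J|$, $\pi=t$ and $\delta=0$.

Suppose that $\kappa$ is fixed. Fix $\lambda$ and take $Y_a=T_a^{[\lambda]}-\mathbb ET_a^{[\lambda]}$. To verify (A.7), we may assume that $r>4h_0$. Arrange the observations of $a$ and $a'$ in rows as in Lemma A.4. Let $B$ consist of all observations belonging to indices at distance at least $r$ from both.

Each point of a row is separated from each point of $B$, and from each point of the other rows, by $r/2$ in space or by $r\wedge(L/2)$ in time. Detach the at most $N+1$ rows one at a time. By (C4), the joint law of the rows and $B$, censored at $\lambda/N$, is within
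$$O\big(\lambda\{(1+r)^{-\nu}+\eta(L/2)\}\big)$$
of a law under which the rows and $B$ are mutually independent. This gives (A.7) with $\pi=1$ and $\delta=\eta(L/2)$. With $V=m|\mathcal J|$, condition (C5) implies $V\delta\to0$.

Lemma A.5 therefore applies to the truncated sum. By (A.9), its squared $L^2$ distance from $S$ is $O(\lambda^{-1/2})+o(1)$. Let $n\to\infty$ and then $\lambda\to\infty$. ∎

### A.4 The estimator

*Proof of Theorems 3.1 and 3.2.* Lemmas A.1 and A.4 give the first relation below. Proposition A.6 shows that $\Gamma_n$ is bounded and gives the second, by the Cramér–Wold device along subsequences on which $\Gamma_n$ converges:
$$\mathbb E\widehat I-\Psi_n(\theta_0)=O(t^\alpha+\delta_n),\qquad\sqrt{km}(\widehat I-\mathbb E\widehat I)\simeq\mathcal N_Q(0,\Gamma_n).\tag{A.10}$$

The rest is a standard minimum-distance argument; compare Pakes and Pollard (1989). Let $\xi=\widehat I-\Psi_n(\theta_0)$, and suppose that $\xi=O_{\mathbb P}(\varrho_n)$ with $(km)^{-1/2}\le\varrho_n\to0$. By (3.3) and (C2), $\Psi_n(\widehat\theta_n)-\Psi_n(\theta_0)=O_{\mathbb P}(\varrho_n)$. The first part of (C1) yields consistency, and the second then yields $\widehat\theta_n-\theta_0=O_{\mathbb P}(\varrho_n)$.

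The point $\theta^*=\theta_0+(J^T\widehat\Omega_nJ)^{-1}J^T\widehat\Omega_n\xi$ lies in $\Theta$ with probability tending to one. Comparing $\widehat\theta_n$ with $\theta^*$ in (3.3) and using (C1), we find
$$\|\xi-J(\widehat\theta_n-\theta_0)\|_{\widehat\Omega_n}^2\le\|\xi-J(\theta^*-\theta_0)\|^2_{\widehat\Omega_n}+o_{\mathbb P}(\varrho_n^2).$$
By orthogonality, the two squared norms differ by $\|J(\widehat\theta_n-\theta^*)\|_{\widehat\Omega_n}^2$. Therefore
$$\widehat\theta_n-\theta_0=H\xi+o_{\mathbb P}(\varrho_n).\tag{A.11}$$
Taking $\varrho_n=(km)^{-1/2}+t^\alpha$ proves Theorem 3.1. Under (C6), relations (A.10) and (A.11) give the normal approximation in Theorem 3.2. Its final assertion follows from the $L^2$ statement in Proposition A.6. ∎

*Proof of Corollary 3.3.* Put $\xi_g=\sqrt{km/G}\,(\widehat I^{(g)}-\mathbb E\widehat I)$. By stationarity, these vectors are centred and identically distributed. The proportion of subsamples within a fixed distance of an end of their interval tends to zero. By (A.6) and the summation in (A.8),
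$$\max_g\sum_{g'\ne g}\|\operatorname{Cov}(\xi_g,\xi_{g'})\|\to0.$$
Hence $\operatorname{Cov}(\xi_1)-\Gamma_n\to0$.

Pass to a subsequence on which $\Gamma_n\to\Gamma$. By Proposition A.6, for any choice of $g_n\ne g_n'$, the pair $(\xi_{g_n},\xi_{g_n'})$ converges in law to two independent $\mathcal N_Q(0,\Gamma)$ vectors. The second moments converge too, so $\|\xi_1\|^2$ is uniformly integrable. Truncation and Chebyshev's inequality give $G^{-1}\sum_g\xi_g\xi_g^T\to\Gamma$ in probability. Since $G^{-1}\sum_g\xi_g=O_{\mathbb P}(G^{-1/2})$, we obtain $\widehat\Gamma_n\to\Gamma$ in probability.

Under the eigenvalue condition, apply Theorem 3.2 along this subsequence with $\Omega=\Gamma^{-1}$. Every subsequence has a further subsequence of this kind, so the distributional claims follow. Minimality is the Gauss–Markov inequality. ∎

### A.5 Models and comparisons

*Proof of Proposition 4.1.* Without noise,
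$$C_e(x,y)=x+y-1+\exp\{-\ell_e(-\log(1-x),-\log(1-y))\}=R_e(x,y)+O((x+y)^2),$$
uniformly in $e$. With noise, let $z$ be the $(1-x)$-quantile of $X_{iu}$. For $x\le\frac12$ we have $1/z\le2x$, since $X\ge Z$. Moreover,
$$\mathbb P(Z\le z<Z+\epsilon)\le4z^{-2}\mathbb E\epsilon+\mathbb P(\epsilon>z/2)\lesssim x^2 .$$
The events that $X$ and $Z$ exceed their own $(1-x)$-quantiles therefore differ with probability $O(x^2)$. This proves (C3).

For disjoint $A,B$ with $|A|\le4$, put $\chi_{AB}=\sum_{a\in A,b\in B}\chi(a-b)$. We show that $\beta(A,B)\lesssim\chi_{AB}$, which implies (C4) by summation. Censoring $U$ at $x$ amounts to observing $X\vee z$. The noise on $A$ is independent of that on $B$. It therefore suffices to bound the distance from independence conditionally on the noise, and to show that its expectation is $O(x\chi_{AB})$.

Corollary 2.2 of Dombry and Eyi-Minko (2012) states, in our normalization, that
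$$\|\mathcal L(Z_A,Z_B)-\mathcal L(Z_A)\otimes\mathcal L(Z_B)\|\le8\chi_{AB}.$$
This handles $x>\frac12$. For $x\le\frac12$, it also handles the event $\{\max_A\epsilon>z/2\}$, whose probability is $O(x)$.

Outside this event, represent $Z$ as the maximum of a Poisson process of functions. Then $X_A\vee z$ is determined by the functions that exceed $z/2$ somewhere on $A$. These are independent of the remaining functions. The conditional distance from independence is thus at most four times the probability that deleting them changes $X_B\vee z$.

A change at $b$ requires a function $f$ with $f(b)=Z_b>z-\epsilon_b$ and $f(a)>z/2$ for some $a\in A$. Fix $a$. If $\epsilon_b\le z/2$, the expected number of such functions is at most $2\chi(a-b)/z$. Otherwise, by the Mecke formula, it is at most
$$\int_0^\infty R_{ab}(2/z,y)e^{-y}\,dy\le(2/z+1)\chi(a-b),$$
where $R_{ab}$ is the tail copula of $(Z_a,Z_b)$. Since $\mathbb P(\epsilon_b>z/2)\lesssim x$, averaging and summing give $O(x\chi_{AB})$. ∎

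*Proof of Corollary 4.2.* We have $\chi=2\{1-\Phi(\sqrt{\gamma/2})\}\le e^{-\gamma/4}$. Proposition 4.1 gives (C3) and (C4), with $\eta_L^*$ smaller than every negative power of $n$. Conditions (C5) and (C6) follow from $k^3d=o(n^2)$.

For (C1), note that
$$\partial_a\ell_a(x,y)=x\,\Phi'\big(a/2+a^{-1}\log(x/y)\big)\in(0,x].$$
Thus $a\mapsto\psi(\ell_a)$ has a positive derivative. If $\kappa\to\infty$, parts 1 and 2 of Proposition 3.4 and the assumption on $(a_l)$ give (C1).

Now fix $\kappa$. Under $\Lambda$, the coordinate $x$ has Lebesgue measure and $y=xW$, where $W=\exp(a^2/2-aY)$ and $Y$ is standard normal. The integrand in (3.2) becomes $e^{-x\ell_a(1,W)}$ times a polynomial in $x$, $W$ and $\ell_a(1,W)$. Since $\ell_a(1,W)\ge1$, its derivative in $a$ is dominated, locally in $a$, by a multiple of $e^{-x/2+c|Y|}$ for some $c$. Hence $a\mapsto\psi_\kappa(\ell_a)$ is differentiable. Its derivative is positive by part 3 of Proposition 3.4, and (C1) follows again. ∎

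*Proof of Theorem 5.1.* By (A.10) and part 1 of Proposition 3.4,
$$\widehat I-\Psi_n^\infty(\theta_0)=\widehat I-\mathbb E\widehat I+\bar\zeta_n/\kappa+o(\varrho_n),\qquad\varrho_n=(km)^{-1/2}+\kappa^{-1}.$$
The proof of (A.11) applies to $\Psi_n^\infty$. It gives the expansion, and hence sufficiency.

If $km\ne o(\kappa^2)$, take a subsequence on which $\sqrt{km}/\kappa\to c\in(0,\infty]$ and both $\bar\zeta_n$ and $\Gamma_n$ converge. For $c<\infty$, the normalized error has a normal limit with non-zero mean. For $c=\infty$, it diverges in probability. ∎

*Proof of Proposition 5.2.* Fix a pair, and write $T_{(\kappa)}$ to display the number of order statistics. Let $Y$ be the list $\xi_0,\xi_0,\dots,\xi_n,\xi_n$. In $T_{(k)}(Y)$, the two copies of a value of rank $r\le k/2$ have scores $1-(2r-1)/k\pm1/(2k)$, with the same sign in both coordinates. Hence
$$T_{(k)}(Y)=2T_{(k/2)}(\xi_0,\dots,\xi_n)+O(1/k).$$

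Let $\mathcal K$ be the set of indices $i$ for which $\xi_i$ is among the $k$ largest in at least one coordinate. In each coordinate, both $Y$ and $(2X_i')$ have at least $k$ values at or above the $k$th largest $\xi$. Smaller values are therefore irrelevant. The relevant parts of the two lists agree, except for a bounded number of entries for each adjacent pair in $\mathcal K$ and each element of $\mathcal K\cap\{0,n\}$.

The set $\mathcal K$ is exchangeable and has at most $2k$ elements, so the expected number of exceptions is $O(k^2/n)$. By (A.1), applied after ties are broken, each insertion or deletion changes $T$ by at most 2. By Lemma A.1, the expectation of $1-T_{(k)}/k$ is thus $\psi_{k/2}(\ell)+O(k^{-2}+k/n)$ for $X'$ and $\psi_k(\ell)+O(k/n)$ for $X$. Part 1 of Proposition 3.4 completes the proof. ∎
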